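\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\hP}{\widehat P}
\newcommand{\hp}{\widehat p}
\newcommand{\hG}{\widehat G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning the Advice for Super-Quadratic Quantum Enumeration\\[4pt]
\large Sample Complexity of Key Guessing under an Unknown Product Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic advice on a secret key can give quantum search a super-quadratic advantage in expected cost. Schubert et al.\ recently showed how to compute the resulting speedup exponent $s$ from the marginals of a product distribution. An attacker, however, usually has to estimate those marginals. We ask how many samples it takes to guess almost as cheaply as an attacker of the same kind, classical or quantum, who knows them exactly.

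Let the key have $m\ge2$ independent coordinates over $b\ge2$ symbols, and put $B=mb$. For each fixed $\rho\in(0,1]$ and all sufficiently small $\eps$, we show that $\Theta(B^{1+\rho}/\eps^2)$ samples are necessary and sufficient, in the worst case over the advice, to attain the $\rho$-th guessing moment within a factor $1+\eps$. For large $B$, a classical attacker needs $\Theta(B^2)$ samples to come within a factor $2$ of its optimum. A quantum attacker needs only $\Theta(B^{3/2})$ of the same classical samples, and beyond this scale its cost approaches the exact quantum optimum.

For bits with unknown flip rates of order $\beta$, and $m\beta^{2/3}$ large, the ratio of the two sample complexities is $\Theta(s)$. The speedup exponent thus also measures a saving in data. If the advice can be sampled coherently, the two worst-case complexities for a sufficiently large constant factor drop to $\widetilde\Theta(B^{3/2})$ and $\widetilde\Theta(B^{5/4})$.
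\end{abstract}

\section{Introduction}
An attacker who can test candidate keys, and who knows that some are likelier than others, should try the likely ones first. Let $P$ be this \emph{advice} and $G(x)$ the rank of $x$ in likelihood order. The classical attack costs $\E_P[G]$ tests on average, and the optimal quantum attack costs $\Theta(\E_P[\sqrt G])$ queries~\cite{montanaro}. For skewed advice the gap is more than quadratic~\cite{bashiri}. Schubert, Paskarbeit, Kramer, Seifert and Margraf~\cite{schubert} measure it by
\[
s=f(1)/f(\half),\qquad f(\rho)=\ln\E_P[G^\rho],
\]
and compute $s$, with certified error, whenever $P$ is a product distribution.

Their input is a table of exact marginals. In applications this table is itself the result of a measurement, called \emph{profiling}: letter frequencies come from a password corpus, and leakage models from a copy of the target device. What remains open is how much profiling is needed before the two costs behind $s$ can be attained, and whether the answer is the same for both attackers.

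With $B$ unknown probabilities, one might expect about $B$ samples to suffice. But guessing moments depend heavily on rare symbols. On the scale of Ar\i kan's inequality~\cite{arikan}, a symbol of probability $q$ can add about $q^{1/(1+\rho)}$ to $f(\rho)$. Hence $B$ symbols of probability $B^{-1-\rho}$ can change the cost by a constant factor, and it takes $B^{1+\rho}$ samples to see them. The square root in the quantum cost should therefore also reduce the need for data.

In this paper we prove that it does. Ar\i kan's inequality alone cannot show this, because it loses a factor $(1+\ln N)^\rho$ on $N$ keys, which is more than the overhead we want to resolve. We work instead with the $L^{1+\rho}$ norm of the function that counts the keys above a probability threshold. This norm tracks the guessing moment within a factor $2$, dominates its increments, and satisfies a triangle inequality with constant $1$.

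\begin{table}[ht]\centering
\caption{Worst-case profiling cost of a constant overhead. Each attacker is compared with its own informed optimum, $B$ is large, and $\ell$ is the number of leakage values per coordinate ($\ell=1$ in the last two rows).}
\smallskip
\begin{tabular}{@{}lccl@{}}\toprule
setting & classical & quantum & \\\midrule
all product advice & $\Theta(\ell B^2)$ & $\Theta(\ell B^{3/2})$ & Theorem~\ref{thm:quantum}\\
flip rates $\Theta(\beta)$, $m\beta^{2/3}$ large & $\Theta(m\beta^{-1/2})$ & $\Theta(m\beta^{-1/3})$ & Theorem~\ref{thm:bits}\\
all product advice, coherent sampler & $\widetilde\Theta(B^{3/2})$ & $\widetilde\Theta(B^{5/4})$ & Theorem~\ref{thm:coherent}\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions and roadmap.}
Section~\ref{sec:setup} defines the profiling overhead and states the main theorems, which determine its logarithm up to constants for every guessing moment of order at most $1$. Section~\ref{sec:norm} develops the counting norm. In Section~\ref{sec:attack} we analyze an attack based on add-one smoothing, for guessing orders and for arbitrary quantum search algorithms. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:coherent} treats coherent sampling. In Section~\ref{sec:apps} we identify $s$ as a ratio of sample complexities for biased bits, and show that limited profiling can create a super-polynomial quantum advantage by itself. Two longer proofs are in the appendices.

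\paragraph{Related work.}
The closest work is Sundaresan's~\cite{sundaresan}, who introduced the minimax redundancy of guessing over a family of sources. Our overhead is that quantity for a guesser who also receives samples. His characterization holds up to the factor $(1+\ln N)^\rho$ and does not treat samples. Salamatian et al.~\cite{salamatian} study the large deviations of guesswork under a fixed mismatch.

In side-channel analysis, Masure et al.~\cite{masure} give convergence rates for information metrics of a profiled model, and Nouraniboosjin and Ganji~\cite{pac} give PAC guarantees for key rank. Our target is the ratio to the optimal expected enumeration cost. Kotukh~\cite{kotukh} uses the two guessing moments for quantum-aware evaluation. Montanaro~\cite{montanaro} also considers unknown advice with a coherent sampler, without product structure, and obtains the cost $O(\E_P[\min(P^{-1/2},\sqrt N)])$.

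Bonneau~\cite{bonneau} observed that rare passwords make guessing entropy hard to estimate. The exponent $1+\rho$ appears, for the same reason, in the sample complexity of estimating R\'enyi entropies and power sums of a single distribution~\cite{acharya,jiao}. We know of no earlier matching bounds for learning to guess, classically or quantumly.

\section{Setup and the profiling overhead}\label{sec:setup}
\paragraph{The guessing problem.}
Let $m,b\ge2$ and $K=\{0,\dots,b-1\}^m$, with $N=b^m$ and $B=mb$. The attacker sees a leakage $y\in Y=\{1,\dots,\ell\}^m$. A \emph{product advice} is a law $P(x,y)=\prod_ip_i(x_i,y_i)$ on $K\times Y$; zero probabilities are allowed. For $\ell=1$ this is the model of~\cite{schubert}, and in general every posterior $P(\cdot\mid y)$ belongs to that model.

A \emph{weight} is a function $u\colon K\times Y\to[0,\infty)$, and $\ip uv=\sum_{x,y}u(x,y)v(x,y)$. An \emph{order} $g$ specifies a bijection $g(\cdot,y)\colon K\to\{1,\dots,N\}$ for each $y$. Fix $\rho\in(0,1]$, put $\alpha=1/(1+\rho)\in[\half,1)$, and define
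\[
\Phi(u)=\min_g\ip u{g^\rho}.
\]
The minimum is attained by the likelihood orders of $u$, so $\Phi(P)=\E_P[G^\rho]$. For $\ell=1$, Ar\i kan's inequality~\cite{arikan} reads
\begin{equation}\label{eq:arikan}
(1+\ln N)^{-\rho}Z(u)^{1+\rho}\le\Phi(u)\le Z(u)^{1+\rho},\qquad Z(u)=\sum_xu(x)^\alpha.
\end{equation}
Implied constants depend only on $\rho$ unless stated otherwise, and a tilde hides polylogarithmic factors.

\paragraph{Quantum cost model.}
A quantum search algorithm receives $y$ and an oracle marking $x$. It may measure at any time and must output $x$ with certainty. As in the classical count, its last query tests the key it outputs. Its \emph{cost vector} $T(x,y)$ is its expected number of queries, and $W(u)=\inf_T\ip uT$. Thus $W(P)$ is the exact quantum optimum.

Without the final test, and for $\ell=1$, Montanaro~\cite[Props.~2.1, 2.4]{montanaro} places this optimum between $0.206\,\E_P[\sqrt G]-1$ and $\pi e\,\E_P[\sqrt G]$. His algorithm, run on any order $g$, spends $O(\sqrt{g(x)})$ queries on key $x$. The final test adds at most one query and forces $T\ge1$. Scaling and summing over $y$ gives, for every weight,
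\begin{equation}\label{eq:mont}
\tfrac1{10}\Phi(u)\le W(u)\le10\,\Phi(u)\qquad(\rho=\half).
\end{equation}

\paragraph{Profiling.}
A \emph{profiled attack} receives $n$ independent samples from the unknown $P$ and outputs an order $\hG$, possibly at random. The minimax \emph{overhead} is
\[
R_\rho(n)=\inf_{\text{attacks}}\ \sup_P\ \frac{\E\ip P{\hG^\rho}}{\Phi(P)},
\]
where the supremum runs over all product advice. The quantum overhead $R_Q(n)$ is defined in the same way: the attack outputs a quantum search algorithm, and the ratio is $\E\ip PT/W(P)$. Both overheads are nonincreasing in $n$. They are governed by
\begin{equation}\label{eq:Lambda}
\Lambda=m\ln\bigl(1+b(\ell/n)^\alpha\bigr),\qquad\text{which satisfies}\quad\Lambda\le B(\ell/n)^\alpha\le e^\Lambda-1.
\end{equation}

\begin{theorem}[the overhead of guessing]\label{thm:main}
Fix $\rho\in(0,1]$. For all $m,b\ge2$ and $n\ge\ell\ge1$,
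\[
\ln R_\rho(n)=\Theta\bigl(\Lambda+\Lambda^{(1+\rho)/2}\bigr).
\]
In particular, there is $\eps_0(\rho)>0$ such that for $0<\eps\le\eps_0$, the least $n$ with $R_\rho(n)\le1+\eps$ is $\Theta(\ell B^{1+\rho}/\eps^2)$.
\end{theorem}

\begin{theorem}[quantum versus classical profiling]\label{thm:quantum}
\emph{(i)} For $0<\eps\le1$, some $n=O(\ell B^{3/2}\eps^{-2}\ln^2(2/\eps))$ satisfies $R_Q(n)\le1+\eps$.
\emph{(ii)} If $B$ exceeds an absolute constant, the least $n$ with $R_Q(n)\le2$ is $\Theta(\ell B^{3/2})$, whereas the least $n$ with $R_1(n)\le2$ is $\Theta(\ell B^2)$.
\end{theorem}

Both proofs are assembled at the end of Section~\ref{sec:lower}.

\section{The counting-norm reduction}\label{sec:norm}
For weights $u,\omega$ and a threshold $\theta>0$, define
\[
C_u[\omega](y,\theta)=\sum_x\omega(x,y)\,\one[u(x,y)>\theta],\qquad C_u=C_u[1].
\]
So $C_u$ counts the keys above the threshold. Put
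\[
\|F\|=\Bigl(\sum_y\int_0^\infty|F(y,\theta)|^{1+\rho}\,d\theta\Bigr)^{\alpha},\qquad\Psi(u)=\|C_u\|^{1+\rho}.
\]
These definitions make sense on any finite key set. For $\ell=1$, $\Psi$ is a multiple of the classical Lorentz quasi-norm with indices $(\alpha,1)$. We prove the facts we need directly.

\begin{lemma}[counting norm]\label{lem:norm}\leavevmode
\begin{itemize}
\item[(i)] $\Phi$ and $\Psi$ are nondecreasing, concave and homogeneous of degree one. Moreover $\Phi\le\Psi\le2\Phi$, and $\Phi(v)-\Phi(u)\le\Psi(v)-\Psi(u)$ whenever $u\le v$.
\item[(ii)] Merging keys and adding their weights does not increase $\Psi$. Also $\Psi(u+v)^\alpha\le\Psi(u)^\alpha+\Psi(v)^\alpha$.
\item[(iii)] Let $g$ be a likelihood order of $v$, and suppose $v\le u$ wherever $\omega>0$. Then $\ip{\omega v}{g^\rho}\le\|C_u[\omega]\|\,\Psi(v)^{1-\alpha}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $u_{(r)}(y)$ be the $r$-th largest entry of $u(\cdot,y)$, and let $d(r)=r^{1+\rho}-(r-1)^{1+\rho}$. Integrating over $\theta$ gives $\Psi(u)=\sum_{y,r}u_{(r)}(y)d(r)$. Since $d$ increases, $\Psi(u)=\min_g\ip u{d(g)}$. So $\Psi$, like $\Phi$, is a minimum of nonnegative linear functionals. The remaining claims follow from $r^\rho\le d(r)\le2r^\rho$; in particular $\Psi-\Phi$ is nondecreasing, because each $u_{(r)}$ is.

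(ii) Given an order, list the merged groups by their first members. The rank of a group is then at most the rank of each of its members, which proves the first claim. Now place $u$ and $v$ on disjoint copies of $K$. The counting function of this weight is $C_u+C_v$, and merging the copies gives $u+v$. Hence $\Psi(u+v)^\alpha\le\|C_u+C_v\|\le\|C_u\|+\|C_v\|$.

(iii) If $\theta<v(x,y)$, then $g(x,y)\le C_v(y,\theta)$. So wherever $\omega>0$, we have $vg^\rho\le\int_0^\infty\one[u>\theta]\,C_v^\rho\,d\theta$. Multiply by $\omega$, sum, and apply H\"older's inequality.
\end{proof}

After $n$ samples, a probability $p$ is known to a squared relative error of about $1/(np)$. For $P>0$ we therefore measure the uncertainty of a key by
\[
V(x,y)=\prod_i\bigl(1+v_i(x_i,y_i)\bigr)-1,\qquad v_i=\frac4{np_i}.
\]
This can be huge for individual keys. The next lemma shows that such keys carry little of the cost. Set
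\[
\Delta_1=\bigl(1+b(4\ell/n)^\alpha\bigr)^m-1,\qquad
\Delta_2=\prod_i\Bigl(1+\frac4n\sum_a\Bigl(\sum_{y_i}p_i(a,y_i)^{-\rho}\Bigr)^{\alpha}\Bigr)-1,
\]
with $\Delta_2=\infty$ if $P$ has zeros. From now on, $\delta>0$ is any number with
\begin{equation}\label{eq:delta}
\delta^2\ge\min\{\Delta_1^{1+\rho},\ \Delta_2\}.
\end{equation}
The first term does not depend on $P$, and the second adapts to it.

\begin{lemma}[uncertain keys are cheap]\label{lem:cheap}
Let $P>0$ be a product advice and $n>0$ real. Then
\[
\Psi(VP)\le2\delta^2\Psi(P),\qquad\|C_P[V^t]\|\le\delta^{2t}\|C_P\|\quad\text{for }0<t\le\alpha.
\]
\end{lemma}
\begin{proof}
Fix a nonempty set $I$ of coordinates and values $a=(a_i)_{i\in I}$. Write $\chi_{I,a}=\one[x_I=a]$ and $v_I=\prod_{i\in I}v_i$, and let $P_{-I}$ be the product of the other marginals. Merging the keys that agree outside $I$ shows $\Psi(P_{-I})\le\Psi(P)$. Rescaling $\theta$ for each $y$ gives, for every $t>0$,
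\begin{equation}\label{eq:slice}
\|C_P[v_I^t\chi_{I,a}]\|^{1+\rho}=\Psi(P_{-I})\prod_{i\in I}\sum_{y_i}v_i(a_i,y_i)^{t(1+\rho)}\,p_i(a_i,y_i).
\end{equation}
At $t=\alpha$ the right side is $(4\ell/n)^{|I|}\Psi(P_{-I})$, which also equals $\Psi(v_I\chi_{I,a}P)$.

We have $V=\sum_{I,a}v_I\chi_{I,a}$, and so $V^\alpha\le\sum_{I,a}v_I^\alpha\chi_{I,a}$. Apply the triangle inequality and Lemma~\ref{lem:norm}(ii) to these sums, using \eqref{eq:slice} at $t=\alpha$ and at $t=1$:
\[
\|C_P[V^\alpha]\|\le\Delta_1\|C_P\|,\qquad\Psi(VP)\le\Delta_1^{1+\rho}\Psi(P),\qquad\|C_P[V]\|\le\Delta_2\|C_P\|.
\]
The last bound and Lemma~\ref{lem:norm}(i),(iii) also give $\Psi(VP)\le2\ip{VP}{G^\rho}\le2\Delta_2\Psi(P)$. This proves the first claim.

For the second, suppose $\|C_P[\omega]\|\le\Delta\|C_P\|$ and $0<r\le1$. The tangent bound $\omega^r\le\Delta^r(1-r+r\omega/\Delta)$ yields $\|C_P[\omega^r]\|\le\Delta^r\|C_P\|$. Use this with $(\omega,r)=(V^\alpha,t/\alpha)$ and with $(\omega,r)=(V,t)$.
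\end{proof}

Since $\alpha\ge\half$, Lemma~\ref{lem:norm}(ii) implies that $\sqrt\Psi$ is subadditive too. Hence
\begin{equation}\label{eq:inflate}
\Psi\Bigl(\prod_i(p_i+4/n)\Bigr)=\Psi\bigl((1+V)P\bigr)\le(1+\sqrt2\,\delta)^2\,\Psi(P).
\end{equation}
By continuity, the inequality between the outer terms also holds when $P$ has zeros.

\section{The add-one attack}\label{sec:attack}
\noindent\rule{\linewidth}{0.5pt}\\
\textbf{Algorithm 1 --- Profiled guessing}
\begin{enumerate}
\item Count the occurrences $k_i(a,y_i)$ of each pair in coordinate $i$ of the samples.
\item Set $\hp_i=(k_i+1)/(n+1)$ and $\hP=\prod_i\hp_i$. No normalization is needed.
\item \emph{Classical:} output a likelihood order $\hG$ of $\hP$.\\
\emph{Quantum:} output a search algorithm that is optimal for $\hP$, in the sense of Section~\ref{sec:qattack}.
\end{enumerate}
\vspace{-8pt}\noindent\rule{\linewidth}{0.5pt}

\begin{lemma}[underestimation]\label{lem:addone}
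Let $P>0$ and $\xi=(P/\hP-1)_+$. Then $\E\hP\le(1+V)P$ and $\E\xi^2\le V$ pointwise.
\end{lemma}
\begin{proof}
The factors of $\hP(x,y)$ are independent. Each has the form $\hp=(k+1)/(n+1)$ with $k\sim\mathrm{Bin}(n,p)$, so $\E\hp\le p+1/n$. This gives the first claim.

Shifting the binomial sum gives $\E[p/\hp]=1-(1-p)^{n+1}$ and $\E[k!/(k+j)!]\le((n+1)p)^{-j}$. Also
\[
\frac1{(k+1)^2}\le\frac1{(k+1)(k+2)}+\frac3{(k+1)(k+2)(k+3)}.
\]
Hence $\E[(p/\hp)^2]\le1+3/(np)$, while $\E[p/\hp]^2\ge1-2e^{-np}\ge1-1/(np)$. The independent variables $r_i=p_i/\hp_i+1-\E[p_i/\hp_i]$ thus have mean $1$ and variance at most $v_i$. They dominate $p_i/\hp_i$, so $\E\xi^2\le\E(\prod_ir_i-1)^2\le V$.
\end{proof}

\subsection{Guessing orders}
\begin{proposition}[explicit overhead]\label{prop:upper}
For every product advice, $n\ge1$ and $\rho\in(0,1]$,
\[
\E\ip P{\hG^\rho}\le(1+4\delta)^2\,\Phi(P),\qquad\E|\Phi(\hP)-\Phi(P)|\le10\,\delta(1+\delta)\,\Phi(P).
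\]
\end{proposition}
\begin{proof}
By continuity we may assume $P>0$. Put $A=1+\sqrt2\,\delta$ and $X=\ip{\xi\hP}{\hG^\rho}$. As $P\le(1+\xi)\hP$,
\begin{equation}\label{eq:split}
\Phi(P)\le\ip P{\hG^\rho}\le\Phi(\hP)+X.
\end{equation}
Jensen's inequality, Lemmas~\ref{lem:addone} and~\ref{lem:norm}(i), and \eqref{eq:inflate} give
\[
\E\Psi(\hP)\le A^2\Psi(P),\qquad\E\Phi(\hP)\le\Phi(P)+(A^2-1)\Psi(P).
\]
Wherever $\xi>0$ we have $\hP\le P$, so Lemma~\ref{lem:norm}(iii) gives $X\le\|C_P[\xi]\|\,\Psi(\hP)^{1-\alpha}$.

The set of keys summed in $C_P[\xi](y,\theta)$ does not depend on the samples. Minkowski's inequality over the samples, with $1+\rho\le2$, therefore gives $(\E\,C_P[\xi]^{1+\rho})^\alpha\le C_P[\sqrt V]$ at each $(y,\theta)$. By H\"older's inequality and Lemma~\ref{lem:cheap} at $t=\half$,
\[
\E X\le\|C_P[\sqrt V]\|\,(\E\Psi(\hP))^{1-\alpha}\le\delta A\,\Psi(P).
\]
As $\Psi\le2\Phi$, the overhead is at most $1+2(A^2-1+\delta A)\le(1+4\delta)^2$.

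Finally, \eqref{eq:split} gives $|\Phi(\hP)-\Phi(P)|\le\Phi(\hP)-\Phi(P)+2X$. The right side has mean at most $2(A^2-1+2\delta A)\Phi(P)\le10\delta(1+\delta)\Phi(P)$.
\end{proof}

\subsection{The exact quantum optimum}\label{sec:qattack}
Running Montanaro's algorithm on $\hG$ can lose a constant factor however large $n$ is. To avoid this, let $T$ minimize $\ip\hP T$ over the closure of the set of finite cost vectors. A minimizer exists because $\hP>0$. The attack outputs an algorithm whose cost vector is entrywise within $1/n$ of $T$. We count only samples and queries, and make no claim about the time needed to find this algorithm.

\begin{proposition}[quantum overhead]\label{prop:qupper}
Let $\rho=\half$ and $\delta\le\half$. The quantum attack has expected cost at most $\bigl(1+O(\delta\ln(1/\delta))\bigr)W(P)$.
\end{proposition}
\begin{proof}
The functional $W$ is nondecreasing, concave and homogeneous. Run two algorithms in separate workspaces, give each query to the first with probability $t$, and stop when either halts. The resulting cost vector is at most $\min\{T_1/t,\,T_2/(1-t)\}$. Optimizing over $t$ gives
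\begin{equation}\label{eq:share}
\sqrt{W(u+v)}\le\sqrt{W(u)}+\sqrt{W(v)}.
\end{equation}
In particular $W$ is continuous, and we may assume $P>0$. Since $1/n\le\delta$ and $W(P)\ge1$, it suffices to bound $\E\ip PT$.

Optimality of $T$ limits its cost on every subset of the keys. For any indicator $\chi$, \eqref{eq:share} gives
\begin{equation}\label{eq:subset}
\ip{\chi\hP}T\le W(\hP)-W\bigl((1-\chi)\hP\bigr)\le2\sqrt{W(\hP)\,W(\chi\hP)}.
\end{equation}
We apply this to $\chi_\tau=\one[\xi>\tau]$ in the decomposition
\[
\ip PT\le\ip{(1+\xi)\hP}T=W(\hP)+\int_0^\infty\ip{\chi_\tau\hP}T\,d\tau.
\]
By \eqref{eq:mont} and Lemma~\ref{lem:cheap}, $W(VP)\le400\,\delta^2W(P)$. Jensen's inequality and \eqref{eq:share} then give $\E W(\hP)\le(1+20\delta)^2W(P)$.

Next, $\E\chi_\tau\le V/\tau^2$ by Lemma~\ref{lem:addone}. Minkowski's inequality over the samples and Lemma~\ref{lem:cheap} at $t=\alpha$ yield
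\[
\E\Psi(\chi_\tau P)=\E\|C_P[\chi_\tau]\|^{1+\rho}\le\|C_P[(V/\tau^2)^\alpha]\|^{1+\rho}\le\frac{\delta^2}{\tau^2}\Psi(P).
\]
Moreover $\chi_\tau\hP\le\chi_\tau P/(1+\tau)$. So \eqref{eq:mont}, \eqref{eq:subset} and Cauchy--Schwarz give
\[
\E\ip{\chi_\tau\hP}T=O\Bigl(\frac{\delta}{\tau\sqrt{1+\tau}}\Bigr)W(P).
\]
The integral over $\tau\ge\delta$ is $O(\delta\ln(1/\delta))W(P)$. The range $\tau<\delta$ contributes at most $\delta\,\E W(\hP)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We draw a random product weight $w=\prod_iw_i$ with independent factors, and let $P$ be its normalization. Write $\bar w=\E[w\mid\text{samples}]$. The posterior factorizes over the coordinates, so $\bar w=\prod_i\bar w_i$. Put $D=m(b-1)\ge B/2$ and $\Phi_y(w)=\Phi(w(\cdot,y))$.

\begin{lemma}[Bayes ratio]\label{lem:bayes}
Every profiled attack has overhead at least $\Gamma=\E\Phi(\bar w)/\E\Phi(w)$ on some advice in the support of the prior. For quantum attacks the same holds with $\Gamma/100$, taken at $\rho=\half$.
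\end{lemma}
\begin{proof}
By homogeneity, overhead at most $R$ implies $\E\ip w{\hG^\rho}\le R\,\E\Phi(w)$. Given the samples, $\hG$ is independent of $w$. So the left side equals $\E\ip{\bar w}{\hG^\rho}\ge\E\Phi(\bar w)$. For quantum attacks, argue with $W$ and apply \eqref{eq:mont}.
\end{proof}

\subsection{Near ties}
The first prior is a hypercube in the style of Assouad; see~\cite{tsybakov}. For $q\le\frac15$ and $\gamma\le\half$, set
\begin{equation}\label{eq:signs}
w_i(0,y_i)=1,\qquad w_i(a,y_i)=q\,(1+\gamma z_{i,a,y_i})\quad(a\ne0),
\end{equation}
with independent uniform signs $z$. The posterior mean $\bar z$ of each sign satisfies
\begin{equation}\label{eq:kappa}
\E|\bar z|\le\kappa:=\gamma\sqrt{2nq/\ell}.
\end{equation}
To see this, reveal all other signs. This can only increase $\E|\bar z|$, and turns it into the total variation distance between two sample laws. The two vectors $\sqrt{w_i}$ have length at least $\sqrt\ell$ and differ by at most $\gamma\sqrt{2q}$. Their angle $\varphi$ thus has $\sin^2\varphi\le2q\gamma^2/\ell$. The sample laws have Bhattacharyya coefficient $\cos^n\varphi$, so their distance is at most $\sqrt{1-\cos^{2n}\varphi}\le\kappa$.

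\begin{lemma}[near ties]\label{lem:ties}
$R_\rho(n)\ge1+\Omega\bigl(\min\{1,\sqrt{\ell B^{1+\rho}/n}\}\bigr)$.
\end{lemma}
\begin{proof}
Take $q=D^{-1-\rho}/5$ and the largest $\gamma\le\half$ with $\kappa\le\rho/24$. Fix $y$. Under both $w$ and $\bar w$, the zero key comes first. The $D$ keys with one nonzero symbol come next, since $(3q/2)^2<q/2$. Therefore
\[
\Phi_y(w)=1+q\sum_{r=1}^D(r+1)^\rho+q\gamma L(z)+\Phi'(w),\qquad L(z)=\min_\sigma\sum_{j=1}^D(\sigma(j)+1)^\rho z_j,
\]
and likewise for $\bar w$. Here $z_1,\dots,z_D$ are the signs selected by $y$, $\sigma$ runs over permutations, and $\Phi'$ is the least cost of placing the other keys on the other ranks. As $\Phi'$ is concave, $\E\Phi'(\bar w)\ge\E\Phi'(w)$.

By \eqref{eq:kappa}, $\E L(\bar z)\ge-\kappa D(D+1)^\rho$. To bound $L(z)$, form $\lfloor D/2\rfloor$ pairs of signs. Give the $j$-th pair the positions $j$ and $j+\lceil D/2\rceil$, larger sign first. The larger sign has mean $\half$ and the smaller has mean $-\half$. Since $D\ge2$,
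\[
\E L(z)\le-\tfrac\rho2\lfloor D/2\rfloor\lceil D/2\rceil(D+1)^{\rho-1}\le-\tfrac\rho{12}D(D+1)^\rho.
\]
Thus $\E\Phi_y(\bar w)-\E\Phi_y(w)\ge\rho\gamma/120$. By \eqref{eq:arikan}, $\Phi_y(w)\le\exp(2D(3q/2)^\alpha)\le e^2$. Sum over $y$ and apply Lemma~\ref{lem:bayes}.
\end{proof}

\subsection{Unseen symbols}
In the second prior most symbols are impossible, but the attacker cannot tell which. For $q,\nu\in(0,1]$, set
\begin{equation}\label{eq:sparse}
w_i(0,y_i)=1,\qquad w_i(a,y_i)=q\,z_{i,a,y_i}\quad(a\ne0),
\end{equation}
with independent $z\sim\mathrm{Ber}(\nu)$. Write $\lambda=Dq^\alpha$.

\begin{lemma}[unseen symbols]\label{lem:sparse}
For every $y$, $\E\Phi_y(w)\le e^{3\nu\lambda}$. If $q\le\ell/n$, then for every integer $1\le k\le m$,
\[
\Phi_y(\bar w)\ge\half\bigl((\lambda/k)^{1+\rho}\,\nu/e\bigr)^k.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:arikan}, $\Phi_y(w)\le\prod_i(1+X_i)^2$ with $X_i=q^\alpha\sum_{a\ne0}z_{i,a,y_i}$. Each $X_i$ has mean $\mu=\nu\lambda/m$ and variance at most $\mu$. So $\E(1+X_i)^2\le1+3\mu+\mu^2\le e^{3\mu}$.

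For the second claim, fix one indicator $z$ and condition on all the others. If its symbol was observed, then $z=1$. Otherwise the likelihood ratio of $z=1$ to $z=0$ is at least $(1+q/\ell)^{-n}\ge1/e$. Hence $\bar w_i(a,y_i)\ge\nu q/e$ in all cases. There are $\binom mk(b-1)^k\ge(D/k)^k$ keys with exactly $k$ nonzero symbols, and each has weight at least $(\nu q/e)^k$ under $\bar w$. Now use $\Phi\ge\half\Psi$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:quantum}]
\emph{Upper bounds.} Since $1+\Delta_1\le e^{4\Lambda}$, we may take $\delta=(e^{4\Lambda}-1)^{(1+\rho)/2}$. Proposition~\ref{prop:upper} gives
\[
\ln R_\rho\le2\ln(1+4\delta)=O\bigl(\Lambda+\Lambda^{(1+\rho)/2}\bigr).
\]
For $n\ge\ell B^{1+\rho}$ we have $\delta=O(\sqrt{\ell B^{1+\rho}/n})$. With Propositions~\ref{prop:upper} and~\ref{prop:qupper}, this gives all the upper bounds on sample sizes.

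\emph{The overhead from below.} Let $n\ge\ell$ and $M=e^{8/\rho}$. For $\Lambda\le2M$, the bound on $\ln R_\rho$ follows from Lemma~\ref{lem:ties} and \eqref{eq:Lambda}.

For $\Lambda>2M$, use \eqref{eq:sparse} with $q=\ell/n$. Then $\Lambda\le m\ln(1+2\lambda/m)\le2\lambda$, so $k=\min\{m,\lfloor\lambda/M\rfloor\}$ is positive. With $\nu=k/\lambda$, Lemma~\ref{lem:sparse} gives
\[
\ln(2\Gamma)\ge k\bigl(\rho\ln(\lambda/k)-4\bigr)\ge\tfrac\rho2\,k\ln(\lambda/k)\ge4k.
\]
If $k=m$, then $\Lambda\le2m\ln(\lambda/m)$. Otherwise $4k\ge2\lambda/M\ge\Lambda/M$. In both cases $\ln\Gamma=\Omega(\Lambda)$. Lemma~\ref{lem:bayes} completes the bound on $\ln R_\rho$. At $\rho=\half$ it also gives $\ln R_Q\ge\Omega(\Lambda)-O(1)$.

\emph{Sample sizes from below.} Suppose $n$ samples achieve the stated overhead. Then so do $n'=\max\{n,\ell\}$ samples; evaluate $\Lambda$ at $n'$. Overhead $2$, classical or quantum, forces $\Lambda=O(1)$, hence $n'=\Omega(\ell B^{1+\rho})$ by \eqref{eq:Lambda}. The bound $R_\rho\le1+\eps$ forces $\Lambda=O(\eps^{2\alpha})$, hence $n'=\Omega(\ell B^{1+\rho}/\eps^2)$. For large $B$, respectively small $\eps$, these bounds exceed $\ell$, so $n'=n$.
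\end{proof}

\begin{remark}[independence is essential]
Already a mixture of two product laws can require exponentially many samples. Put mass $1/(2n)$ on a uniformly random nonzero key and the rest on the zero key. An informed attacker needs at most two guesses. With probability at least $\half$ the random key is never sampled, so every profiled attack has average $\rho$-th moment $\Omega(N^\rho/n)$.
\end{remark}

\section{Coherent profiling}\label{sec:coherent}
If the keys come from a generator that can be run in superposition, the profiling can be quantum too. Let $\ell=1$, and let $U$ be an unknown unitary that maps a blank state $|\bot\rangle$ to $\sum_x\sqrt{P(x)}\,|x\rangle$. A \emph{coherent profiler} makes a fixed number of calls to $U$ and $U^\dagger$, possibly controlled. It then outputs a classical description of an order or of a quantum search algorithm. It \emph{achieves overhead $R$} if, for every product advice and every such $U$, its output costs at most $R$ times the respective optimum with probability at least $\frac23$.

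\begin{theorem}[coherent profiling]\label{thm:coherent}
There is an absolute constant $R_0$ such that the following holds for each fixed $R\ge R_0$ and all sufficiently large $B$. Achieving overhead $R$ takes $\widetilde\Theta(B^{3/2})$ calls for classical enumeration and $\widetilde\Theta(B^{5/4})$ calls for quantum search. The implied constants may depend on $R$.
\end{theorem}

The proof is in Appendix~\ref{app:coherent}. Both exponents equal $1+\rho/2$. The amplitudes that matter have size $B^{-(1+\rho)/2}$, and resolving $B$ of them at once costs a further factor $\sqrt B$.

\section{Cryptographic applications}\label{sec:apps}
\paragraph{(A) Noisy memory.}
Suppose each memory cell flips with its own unknown probability, independently of the stored bit. The secret $x$ is then the error pattern, and a sample is a dump of known contents. This is a symmetric, cell-dependent variant of the cold-boot model in~\cite{schubert}. Let $\mathcal C_\beta$ be the class of product advice with $b=2$, $\ell=1$ and all odds $p_i(1)/p_i(0)$ in $[\beta/2,3\beta/2]$. Let $n_C$ and $n_Q$ be the least sample sizes that give classical and quantum overhead at most $2$ on this class.

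\begin{theorem}[the exponent as a ratio of sample sizes]\label{thm:bits}
Let $0<\beta\le\frac15$, and let $m\beta^{2/3}$ exceed a sufficiently large absolute constant. Then $n_C=\Theta(m\beta^{-1/2})$ and $n_Q=\Theta(m\beta^{-1/3})$. For every advice in $\mathcal C_\beta$,
\[
n_C=\Theta\bigl(f(1)/\beta\bigr),\qquad n_Q=\Theta\bigl(f(\half)/\beta\bigr),\qquad\text{and hence}\qquad n_C/n_Q=\Theta(s).
\]
\end{theorem}

The proof is in Appendix~\ref{app:bits}. The constants are absolute, while $s=\Theta(\beta^{-1/6})$ is unbounded as $\beta\to0$. This growth of $s$ was noted, to leading order, in~\cite{schubert}.

\paragraph{(B) Histogram templates and evaluation.}
For $16$ key bytes, $B=2^{12}$, and the two worst-case scales are $2^{24}\ell$ and $2^{18}\ell$ traces. Our upper bounds need no parametric model of the leakage. The lower bounds range over all joint laws, so a known key prior or a parametric model may need fewer traces.

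Proposition~\ref{prop:upper} also supplies a statistical counterpart to the discretization certificate of~\cite{schubert}. For small $\delta$, Markov's inequality shows that $\ln\Phi(\hP)$ is within $O(\delta)$ of $f(\rho)$ with probability $0.9$. For $\ell=1$, their engine evaluates $\Phi(\hP)$ after rescaling $\hP$.

\paragraph{(C) A speedup caused by limited profiling.}
The advantage of a profiled quantum attacker can be far larger than the two informed costs suggest.

\begin{corollary}\label{cor:ignorance}
Let $b=2$, $\ell=1$ and $m$ be large. There are a sample size $n=\Theta(m^{3/2})$ and a prior on product advice with the following average costs. The informed classical attack needs $O(1)$ guesses. The quantum attack with $n$ samples needs $O(1)$ queries. Every classical attack with $n$ samples needs $\exp(\Omega(m^{1/8}))$ guesses.
\end{corollary}
\begin{proof}
Choose $n=\Theta(m^{3/2})$ so that the quantum attack has overhead at most $2$. Use \eqref{eq:sparse} with $\rho=1$, $q=1/n$ and $\nu=1/\lambda$, where $\lambda=m/\sqrt n=\Theta(m^{1/4})$. Reweight this prior by the total mass $|w|$, whose mean is $(1+\nu q)^m\in[1,e]$.

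By Lemma~\ref{lem:sparse}, the informed average cost is $\E\Phi(w)/\E|w|\le e^3$. By \eqref{eq:mont}, the quantum attack costs at most $20$ times as much. A profiled classical attack costs at least $\E\Phi(\bar w)/\E|w|$. For $k=\lfloor\sqrt\lambda/e\rfloor$, Lemma~\ref{lem:sparse} bounds this below by $e^{k-1}/2$.
\end{proof}

\section{Conclusion}
The square root that makes quantum enumeration fast also makes its advice cheaper to learn. For product advice the worst-case need falls from $B^2$ samples to $B^{3/2}$, and for biased bits it falls by a factor of the order of the speedup exponent. Two gaps remain. Against the exact quantum optimum we have determined the dependence on $B$ at constant overhead, but not the joint dependence on $B$ and $\eps$. The coherent bounds match only up to logarithmic factors.

\begin{thebibliography}{99}\small
\bibitem{acharya} J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Trans. Inf. Theory} 63, 2017.
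\bibitem{ambainis} A. Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64, 2002.
\bibitem{arikan} E. Ar\i kan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Trans. Inf. Theory} 42, 1996.
\bibitem{bashiri} K. Bashiri, T. Glaser, A. May, J. Nowakowski. Super-quadratic quantum speed-ups and guessing many likely keys. 2026.
\bibitem{bonneau} J. Bonneau. The science of guessing: analyzing an anonymized corpus of 70 million passwords. \emph{IEEE S\&P}, 2012.
\bibitem{chj} A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. \emph{STOC}, 2022. arXiv:2111.09787.
\bibitem{jiao} J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inf. Theory} 61, 2015.
\bibitem{kotukh} Y. Kotukh. Quantum-aware key rank for side-channel attacks evaluation. arXiv:2610.20537, 2026.
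\bibitem{masure} L. Masure, G. Cassiers, J. Hendrickx, F.-X. Standaert. Information bounds and convergence rates for side-channel security evaluators. \emph{IACR TCHES} 2023(3), 522--569.
\bibitem{montanaro} A. Montanaro. Quantum search with advice. \emph{TQC}, 2010. arXiv:0908.3066.
\bibitem{pac} S. Nouraniboosjin, F. Ganji. How many traces suffice? PAC guarantees for profiled and non-profiled side-channel analysis. IACR ePrint 2026/1770.
\bibitem{petrov} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{salamatian} S. Salamatian, L. Liu, A. Beirami, M. M\'edard. Mismatched guesswork. arXiv:1907.00531, 2019.
\bibitem{schubert} C. Schubert, N. Paskarbeit, M. J. Kramer, J.-P. Seifert, M. Margraf. Pinpointing super-quadratic quantum enumeration speedups. \emph{ACM PQQS}, 2026. doi:10.1145/3839338.3857257.
\bibitem{sundaresan} R. Sundaresan. Guessing under source uncertainty. \emph{IEEE Trans. Inf. Theory} 53, 2007. arXiv:cs/0603064.
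\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Proof for biased bits}\label{app:bits}
Let $\rho\in\{\half,1\}$ and $\lambda=m\beta^\alpha$. We first locate the slack in \eqref{eq:arikan}, using the exponential tilt that~\cite{schubert} uses to evaluate it.

\begin{lemma}[the slack]\label{lem:slack}
Let $\beta\le\frac15$, $0\le\gamma\le\half$ and $\lambda\ge1$. Let $w(x)=\prod_io_i^{x_i}$ with $o_i=\beta(1+\gamma t_i)$ and $t_i\in[-1,1]$. Then
\[
\Omega\bigl((1+\gamma\sqrt\lambda)^{-\rho}\bigr)\le\frac{\lambda^{\rho/2}\,\Phi(w)}{Z(w)^{1+\rho}}\le O(1).
\]
\end{lemma}
\begin{proof}
Write $Z=Z(w)$, $\mu=w^\alpha/Z$ and $S=-\ln w$. Under $\mu$ the bits are independent, with means $\mu_i=\Theta(\beta^\alpha)$ that are at most $\half$. Also $S=\sum_ix_i\ln(1/o_i)$, and each coefficient exceeds $1$.

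For a random variable $X$, let $\mathcal Q(X)$ be its largest mass on a closed unit interval. The Kolmogorov--Rogozin inequality~\cite{petrov} states that $\mathcal Q(\sum_iX_i)=O\bigl((\sum_i(1-\mathcal Q(X_i)))^{-1/2}\bigr)$ for independent $X_i$. Here it gives $\mathcal Q(S)=O(\lambda^{-1/2})$. Summing over unit intervals,
\[
G(x)\le Z\,\E_\mu\bigl[e^{\alpha S};\,S\le S(x)\bigr]=O\bigl(Z\lambda^{-1/2}w(x)^{-\alpha}\bigr).
\]
Since $1-\alpha\rho=\alpha$, the upper bound follows.

For the lower bound, write $S=\ln(1/\beta)\sum_ix_i-\sum_ix_i\ln(1+\gamma t_i)$. The two sums have variances $O(\lambda)$ and $O(\gamma^2\lambda)$, and the first is an integer. By Chebyshev's inequality, half of $\mu$ lies in $J=O(\sqrt\lambda(1+\gamma\sqrt\lambda))$ of the cells $L_j=\{j\le S<j+1\}$. Cell $L_j$ holds at least $Z\mu(L_j)e^{\alpha j}$ keys, each of weight at least $e^{-j-1}$. Being concave and homogeneous, $\Psi$ is superadditive. With H\"older's inequality this gives
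\[
\Psi(w)\ge e^{-1}Z^{1+\rho}\sum_j\mu(L_j)^{1+\rho}=\Omega(Z^{1+\rho}J^{-\rho}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
For both values of $\rho$, $\lambda\ge m\beta^{2/3}$ is large. Lemma~\ref{lem:slack} with $\gamma=\half$ gives, throughout $\mathcal C_\beta$,
\[
f(\rho)=\sum_i\bigl((1+\rho)\ln(1+o_i^\alpha)-\ln(1+o_i)\bigr)+O(\ln\lambda)=\Theta(\lambda).
\]
It remains to show that the sample complexity is $\Theta(\lambda/\beta)$. On $\mathcal C_\beta$ we have $\Delta_2\le\exp(O(\lambda/(\beta n)))-1$, so Propositions~\ref{prop:upper} and~\ref{prop:qupper} give the upper bounds.

For the lower bounds, let $M$ be a large constant and assume $\lambda\ge4M$. Use \eqref{eq:signs} with $q=\beta$ and $\gamma^2=M/\lambda$. This prior is supported on $\mathcal C_\beta$. If $n\le\lambda/(8M\beta)$, then $\kappa\le\half$, and so $\E(z_i-\bar z_i)^2=1-\E\bar z_i^2\ge\half$.

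We have $Z(w)^{1+\rho}=\prod_ih(z_i)$, where $h(t)=(1+o^\alpha)^{1/\alpha}$ and $o=\beta(1+\gamma t)$. On $[-1,1]$, $1\le h\le4$ and
\[
-h''(t)=(1-\alpha)\beta^2\gamma^2\,o^{\alpha-2}(1+o^\alpha)^{1/\alpha-2}=\Omega(\gamma^2\beta^\alpha).
\]
Hence $\E h(\bar z_i)\ge(1+\Omega(\gamma^2\beta^\alpha))\,\E h(z_i)$. Multiply over the independent coordinates and apply Lemma~\ref{lem:slack} to both $w$ and $\bar w$. This yields $\Gamma=\Omega\bigl(e^{\Omega(M)}/\sqrt M\bigr)$, which exceeds $200$ for large $M$. By Lemma~\ref{lem:bayes}, both overheads then exceed $2$.
\end{proof}

\section{Proof for coherent profiling}\label{app:coherent}
Let $\rho\in\{\half,1\}$. It suffices to prove the bound $\widetilde\Theta(B^{1+\rho/2})$ for orders. Indeed, Montanaro's algorithm turns an order into a search algorithm with a constant loss. Conversely, sort the keys by a cost vector $T$. Applying \eqref{eq:mont} to the uniform law on the first $r$ keys shows that the $r$-th entry is at least $\sqrt r/15$. So quantum overhead $R$ yields an order with overhead at most $150R$ at $\rho=\half$.

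\subsection{The upper bound}
Put $p_0=B^{-1-\rho}$, $t=3+\ln(1+\ln N)=O(\ln B)$ and $\zeta=\sqrt{p_0}/(2t)$.

\paragraph{Estimating the amplitudes.}
We use the estimator of Cornelissen, Hamoudi and Jerbi~\cite[Thm.~3.4]{chj}. Let $X$ be a known $\mathbb R^d$-valued function of $x\sim P$ with covariance $\Sigma$, and let $r\ge\log(d/\eta)$. With $\widetilde O(r)$ calls, it estimates every coordinate of $\E X$ to within $\sqrt{\operatorname{Tr}\Sigma}\,\log(d/\eta)/r$, except with probability $\eta$.

We maintain positive upper bounds $\hp_i(a)\ge p_i(a)$, initially equal to $1$. The vector with entries $\one[x_i=a]/\sqrt{\hp_i(a)}$ has $\operatorname{Tr}\Sigma\le B$. With $\gamma=\zeta/6$, therefore, $\widetilde O(\sqrt B/\gamma)$ calls estimate every $p$ to within $\gamma\sqrt{\hp}$. Adding $2\gamma\sqrt{\hp}$ to the estimate gives a new upper bound in $(p,\,p+3\gamma\sqrt{\hp}\,]$.

In this step the error $\epsilon=\sqrt{\hp}-\sqrt p$ becomes at most $\max\{\frac32\gamma,\sqrt{3\gamma\epsilon}\}\le\max\{\zeta,\epsilon/2\}$. Repeat it $O(\log(1/\zeta))$ times, with total failure probability at most $\frac13$. After $\widetilde O(B^{1+\rho/2})$ calls, every symbol satisfies $0\le\sqrt{\hp}-\sqrt p\le\zeta$.

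\paragraph{The resulting order.}
We show that a likelihood order $\hG$ of $\hP=\prod_i\hp_i$ now has constant overhead. Call a symbol \emph{rare} if $p<p_0$. Let $P'\ge P$ be the product weight that uses $\hp$ on rare symbols and $p$ on the others. Rare symbols have $\hp\le4p_0$, so \eqref{eq:inflate} with $n=1/p_0$ gives $\Psi(P')=O(\Phi(P))$. It therefore suffices to prove $\ip{P'}{\hG^\rho}=O(\Psi(P'))$.

Write $\hP=P'\exp(\sum_iL_i(x_i))$. Then $L_i=0$ on rare symbols, and $0\le tL_i\le\sqrt{p_0/p}\le1$ on the others. Under the product law $\mu=P'^{\alpha}/Z$, where $Z=Z(P')$, a non-rare symbol has probability at most $p^\alpha$. Hence $\sum_i\E_\mu(tL_i)^2\le Bp_0^\alpha=1$.

Let $L=\sum_i(L_i-\E_\mu L_i)$, and rescale so that $\hP=P'e^L$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ gives $\E_\mu e^{t|L|}\le2e$. Call a key \emph{bad} if $|L|>1$, and \emph{good} otherwise. Then
\[
\E_\mu\bigl[e^{|L|};\,\text{bad}\bigr]\le2e^{2-t}\le\eta_0:=(1+\ln N)^{-1}.
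\]
The number of keys of a set $F$ ranked no later than $x$ is at most $\sum_{x'\in F}(\hP(x')/\hP(x))^\alpha$. Since $r\mapsto r^\rho$ is subadditive, $\ip{P'}{\hG^\rho}$ is bounded by three contributions.
\begin{itemize}
\item Bad keys $x$ have rank at most $4Z\hP(x)^{-\alpha}$. They contribute at most $4\eta_0Z^{1+\rho}$.
\item At most $\eta_0Z\hP(x)^{-\alpha}$ bad keys precede a good key $x$. These contribute at most $e\,\eta_0^\rho Z^{1+\rho}$.
\item Good keys no later than a good key $x$ have $P'\ge e^{-2}P'(x)$. Their number is at most $C_{P'}(\theta)$ for all $\theta<e^{-2}P'(x)$. Integrating over $\theta$, they contribute at most $e^2\Psi(P')$.
\end{itemize}
By \eqref{eq:arikan}, $\eta_0^\rho Z^{1+\rho}\le\Phi(P')$. This proves the upper bound.

\subsection{The lower bound}
Use the prior \eqref{eq:sparse} with $q=(\lambda/D)^{1+\rho}$ and $\nu=1/\lambda$, where $\lambda\ge2$ is a large constant depending on $R$. Index the $D$ nonzero symbols by $j=(i,a)$, and call $j$ \emph{active} if $z_j=1$.

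\paragraph{A good order reveals active symbols.}
By Lemma~\ref{lem:sparse} and Markov's inequality, $\Phi(w)\le6e^3$ with probability at least $\frac56$. So with probability at least $\half$, the output satisfies $\ip w{\hG^\rho}\le6e^3R$.

Let $F$ be the set of symbols $j$ such that the key whose only nonzero symbol is $j$ has rank at most $D/10$. On the event above, the number of active symbols outside $F$ is at most
\[
\frac{6e^3R}{q(D/10)^\rho}\le60e^3R\,\lambda^{-\rho}\,\nu D\le\nu D/10.
\]
At least $0.9\,\nu D$ symbols are active with probability $1-o(1)$. For large $D$, the set $F$ therefore contains at least $\nu D/3$ active symbols in expectation, while $|F|\le D/10$. For a uniformly random $j$, this gives
\[
\Pr[j\in F\mid z_j=1]\ge\tfrac13,\qquad\Pr[j\in F\mid z_j=0]\le\tfrac15.
\]
Let $z^0,z^1$ be $z$ with its $j$-th entry set to $0$ and $1$. Let $\sigma_z$ be the profiler's state, with all measurements deferred. The average of $|\langle\sigma_{z^0}|\sigma_{z^1}\rangle|$ starts at $1$ and must end at $1-\Omega(1)$. As in the adversary method~\cite{ambainis}, we bound its change per call.

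\paragraph{The effect of one call.}
Let $\psi_z=\bigotimes_i\psi_{z,i}$ be the advice state, and put $\phi_z=(|\bot\rangle-\psi_z)/\sqrt2$. We take the self-inverse oracle $U_z=I-2\phi_z\phi_z^*$.

For $j=(i,a)$, obtain $e_{z,j}$ from $\psi_z$ by replacing its $i$-th factor with $(I-\psi_{z,i}\psi_{z,i}^*)|a\rangle$. For fixed $i$, these vectors are projections of orthonormal vectors onto one subspace. The subspaces for different $i$ are orthogonal. Hence
\begin{equation}\label{eq:bessel}
\sum_je_{z,j}e_{z,j}^*\preceq I.
\end{equation}
Activating $j$ adds $\sqrt q\,|a\rangle$ to $\sqrt{w_i}$, a vector of length at least $1$. Thus, in norm,
\[
\psi_{z^1}=\psi_{z^0}+c\,e_{z^0,j}+O(q)\quad\text{with }0\le c\le\sqrt q,\qquad e_{z^1,j}=e_{z^0,j}+O(\sqrt q).
\]
Since $U_{z^0}$ fixes $e_{z^0,j}$ and negates $\phi_{z^0}$, it follows that
\[
U_{z^0}U_{z^1}-I=\sqrt2\,c\,\bigl(e_{z^0,j}\phi_{z^0}^*-\phi_{z^0}e_{z^1,j}^*\bigr)+O(q).
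\]
One call, controlled or not, therefore changes the inner product by at most
\[
\sqrt{2q}\,\bigl(\|e_{z^0,j}^*\sigma_{z^0}\|_2+\|e_{z^1,j}^*\sigma_{z^1}\|_2\bigr)+O(q),
\]
where $e^*$ acts on the oracle register. For fixed $z$, \eqref{eq:bessel} bounds the average of $\|e_{z,j}^*\sigma_z\|_2$ over $j$ by $D^{-1/2}$. The laws of $(z^0,j)$ and $(z^1,j)$ have density at most $\lambda$ with respect to that of $(z,j)$. The average change per call is thus $O(\lambda\sqrt{q/D}+q)=O(B^{-1-\rho/2})$, so $\Omega(B^{1+\rho/2})$ calls are needed. This completes the proof of Theorem~\ref{thm:coherent}.\qed

\end{document}
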